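# Spectrum Allocation for Multipath Massive MIMO: An Interference Scaling Law and the Limit of Statistical CSI Grouping

Claude

*Autonomous unpublished manuscript*

**Abstract:** A base station with a uniform linear array of $M$ antennas must place $UF$ users on $F$ subcarriers, with $U$ users on each. This paper asks how nearly orthogonal the users on a subcarrier can be made. Each user has $L$ equal-power paths, whose spatial frequencies are known, independent, and drawn from a density with supremum $G$. Let $\beta=U/M$. We prove that the minimum expected interference per user has order $\beta^2F^{-2/L}$, provided that $L\beta G$ stays below one by a fixed margin, $F\ge C\ln(2/\beta)$, and $U\ge(F/\beta)^C$. A greedy algorithm that aligns paths with the nulls of the array pattern attains this order. At a fixed signal-to-noise ratio, the same law governs the spectral efficiency lost by the minimum mean square error receiver. The threshold $L\beta G=1$ is sharp for large systems. Finally, we consider grouping the users and drawing one user at random from each group for each subcarrier. For uniform spatial frequencies, as $U$ and $\beta F$ grow, no grouping removes more than a fraction $1/(2L-1)$ of the interference of random allocation. This constant is attained as $\beta\to0$.

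**Keywords:** massive MIMO; spectrum allocation; user grouping; statistical CSI; favorable propagation

## 1. Introduction

Linear receivers in massive multiple-input multiple-output (MIMO) systems work best when the user channels are nearly orthogonal. A millimeter wave channel has few paths, so orthogonality depends on the path angles of the users who share a subcarrier. These angles vary slowly and form part of the statistical channel state information (CSI). The base station (BS) can therefore use them to allocate subcarriers.

Channels with random angles have mainly been analyzed with one scheduled path per user. Ngo et al. modeled line-of-sight users as balls thrown into orthogonal beams and counted the users that must be dropped [1]. Lee et al. used equispaced beams with a random offset and obtained nearly linear sum-rate scaling by selecting users [2]. Cebeci et al. derived guarantees for a scheduler that separates the dominant paths and leaves the secondary paths unscheduled [3]. However, these results do not give the best performance when every user must be served and every path matters.

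Other methods work with covariance matrices. Yin et al. [4] and You et al. [5] showed that users with disjoint angular supports can share a pilot, and proposed greedy assignments. Adhikary and Caire grouped users by K-means with the chordal distance [6], and Adhikary et al. studied user selection with several scattering clusters [7]. Dou et al. schedule $UF$ users with a bandit algorithm, cluster them into $U$ groups, and give each subcarrier one user from each group [8]. The purpose of their second stage is to make the users on each subcarrier approximately orthogonal. However, these works do not determine how much orthogonality is attainable, or how much of it grouping delivers.

This paper answers both questions for users with $L$ equal-power paths at independent angles. First, we prove that the optimal interference has order $\beta^2F^{-2/L}$ below a load threshold. The lower bound holds for all $U\ge2$ and all $F$. The matching algorithm needs $F$ to be at least logarithmic in $1/\beta$ and $U$ to be at least polynomial in $F/\beta$. Second, we show that the threshold is sharp. For uniform spatial frequencies, we find the large-system limit at every load. Third, again for uniform spatial frequencies and large systems, we show that grouping followed by random selection removes at most a fraction $1/(2L-1)$ of the interference. To our knowledge, neither the scaling law nor the grouping limit has appeared before.

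Several ingredients are borrowed. Randomly shifted beam grids appear in [2]. Our dyadic choice rule resembles Kanoria's hierarchical greedy matching [9]. The exponent $2/L$ is that of vector quantization in dimension $L$ [10]. If all paths lay exactly on one beam grid, the problem would become hypergraph edge coloring, for which Pippenger and Spencer gave asymptotically optimal bounds [11]. Here the paths are off the grid, so their sidelobes must be controlled along with their collisions.

## 2. Preliminaries

### 2.1. System Model

The BS has $M$ antennas at half-wavelength spacing. A path at angle $\theta$ has spatial frequency $x=(M/2)\cos\theta$, regarded as a point of the circle $\mathbb R/M\mathbb Z$. Its steering vector is $\mathbf a(x)=M^{-1/2}(e^{-2\pi\mathrm i nx/M})_{n=0}^{M-1}$.

There are $N=UF$ scheduled users. User $k$ has channel and covariance

$$\mathbf h_k=\frac1{\sqrt L}\sum_{l=1}^L\xi_{kl}\,\mathbf a(x_{kl}),\qquad \mathbf R_k=\frac1L\sum_{l=1}^L\mathbf a(x_{kl})\mathbf a(x_{kl})^H,$$

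where the gains $\xi_{kl}$ are independent $\mathcal{CN}(0,1)$ variables. The variables $x_{kl}/M$ are independent with density $g$ on $\mathbb R/\mathbb Z$, and are independent of the gains. We put $G=\operatorname{ess\,sup}g$, which is finite unless stated otherwise. The case $g\equiv1$ is the uniform model of [1,2]. The allocation may depend on all the $x_{kl}$, but not on the gains.

This is the multipath model of [8] with a fixed number of paths, equal powers, and a general angle distribution.

Let $|x|$ be the distance from $x$ to $0$ on the circle, and let $\langle x\rangle$ be the distance from $x$ to the nearest integer. The array pattern is

$$K(x)=|\mathbf a(x)^H\mathbf a(0)|^2=\frac{\sin^2\pi x}{M^2\sin^2(\pi x/M)}.$$

The inequalities $2u\le\sin\pi u\le\pi u$ on $[0,1/2]$ give

$$\frac{4\langle x\rangle^2}{\pi^2|x|^2}\le K(x)\le\min\Big\{1,\ \frac1{4|x|^2},\ \frac{\pi^2\langle x\rangle^2}{4|x|^2}\Big\}.\tag{1}$$

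Also, $\int_0^MK=1$, and $|K'(x)|\le C/(1+|x|^2)$ with an absolute constant $C$. The mean interference between two users is

$$\mathbb E_\xi|\mathbf h_k^H\mathbf h_{k'}|^2=\operatorname{tr}(\mathbf R_k\mathbf R_{k'})=\frac1{L^2}\sum_{l,l'}K(x_{kl}-x_{k'l'}).\tag{2}$$

The letters $c$ and $C$ denote positive constants that may change from line to line. Table 1 collects the main symbols.

**Table 1.** Key notations.

| Notation | Meaning |
|---|---|
| $M,\ F,\ L$ | Numbers of antennas, subcarriers, and paths per user |
| $U,\ N=UF$ | Users per subcarrier and in total |
| $\beta=U/M$ | Load of a subcarrier |
| $g,\ G$ | Density of the spatial frequencies and its supremum |
| $K$ | Array pattern |
| $\mathcal I,\ \mathcal I^*$ | Interference per user and its minimum |

### 2.2. Probabilistic Tools

We use the Chernoff and Hoeffding inequalities and two other standard facts.

The first is the Efron–Stein inequality [12]. If $Y$ is a function of independent inputs and $Y^{(i)}$ is its value after input $i$ is resampled, then $\operatorname{Var}Y\le\frac12\sum_i\mathbb E(Y-Y^{(i)})^2$.

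The second concerns $L$ independent uniform subsets of $\{1,\dots,F\}$ with prescribed sizes, each at least $qF$. They satisfy

$$\mathbb P(\text{their intersection is empty})\le(1-q^L)^F\le e^{-Fq^L}.\tag{3}$$

Indeed, the membership indicators of each subset are negatively associated. This property is preserved by independent unions and by increasing functions of disjoint sets of variables [13].

The following lemma is a tensor form of Chatterjee's covariance identity [14].

**Lemma 1.** *Let $\mu$ be a probability vector on a finite set that depends on independent inputs $Z=(Z_1,\dots,Z_n)$. Then*

$$\big\|\mathbb E\mu^{\otimes L}-(\mathbb E\mu)^{\otimes L}\big\|_1\le\frac{L^2}4\sum_i\mathbb E\|\mu-\mu^{(i)}\|_1^2.$$

**Proof.** Let $Z'$ be an independent copy of $Z$, and let $Z^{[i]}=(Z'_1,\dots,Z'_i,Z_{i+1},\dots,Z_n)$. Put $\nu=\mu^{\otimes r}$ and $\nu_i=\nu(Z^{[i-1]})-\nu(Z^{[i]})$. Telescoping, and then exchanging $Z_i$ with $Z_i'$, gives

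$$\mathbb E[\mu\otimes\nu]-\mathbb E\mu\otimes\mathbb E\nu=\sum_i\mathbb E[\mu\otimes\nu_i]=\frac12\sum_i\mathbb E[(\mu-\mu^{(i)})\otimes\nu_i].$$

The vector $\nu_i$ has the law of $\nu-\nu^{(i)}$, whose norm is at most $r\|\mu-\mu^{(i)}\|_1$. By the Cauchy–Schwarz inequality, the displayed quantity has norm at most $\frac r2\sum_i\mathbb E\|\mu-\mu^{(i)}\|_1^2$. Summing over $r=1,\dots,L-1$ proves the lemma. $\square$

## 3. Optimal Spectrum Allocation and the Limit of Grouping

### 3.1. Problem Formulation and Lower Bound

An *allocation* $\mathcal A$ partitions the users into sets $\mathcal A_1,\dots,\mathcal A_F$ of size $U$. Its interference per user, and the optimal value, are

$$\mathcal I(\mathcal A)=\frac1N\sum_{f=1}^F\ \sum_{\substack{k,k'\in\mathcal A_f\\k\ne k'}}\operatorname{tr}(\mathbf R_k\mathbf R_{k'}),\qquad \mathcal I^*=\min_{\mathcal A}\mathcal I(\mathcal A).$$

For $g\equiv1$, a random allocation has $\mathbb E\mathcal I=(U-1)/M$. Section 4 relates $\mathcal I$ to spectral efficiency.

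**Theorem 1.** *Let $U\ge2$ and $L\beta\le1$. With probability at least $1-2^{-N}$, every allocation has at least $N/4$ users $k$ who share a subcarrier with another user $k'$ satisfying*

$$\operatorname{tr}(\mathbf R_k\mathbf R_{k'})\ge\frac{c}{G^2L^2}\,\beta^2F^{-2/L},$$

*where $c$ is an absolute constant. In particular, $\mathbb E\mathcal I^*\ge c\beta^2F^{-2/L}/(8G^2L^2)$.*

**Proof.** Define $t>0$ by $2^{17}\cdot3\pi G\sqrt t/\beta=6^{-4}F^{-1/L}$. Call a user *quiet* if $K(x-y)<t$ for each of its paths $x$ and each path $y$ of another user on its subcarrier. By (2), it suffices to bound the probability that some allocation has more than $3N/4$ quiet users.

In such an allocation, the quiet users on each subcarrier form a *class*. Call the user of smallest index in a class its leader, and call the others followers. There are $n\ge3N/4-F\ge N/4$ followers. The roles of all users can be chosen in at most $3^N$ ways. Given the roles, the classes can be chosen in at most $F^n$ ways.

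Fix the roles and the classes, each of size at most $U$. For a path $x$ of a follower, let $y(x)$ be the nearest path among users of smaller index in its class. Let $\kappa(x)$ be the least nonnegative integer with $|x-y(x)|\le2^{\kappa(x)}/\beta$.

Within one class and for one path index $l$, the paths with $\kappa>i$ are more than $2^i/\beta$ apart. There are therefore at most $U2^{-i}$ of them. Summing over classes, path indices, and $i\ge0$ gives

$$\sum_x\kappa(x)\le2NL\le8nL.$$

Thus the vector $\kappa$ has at most $\binom{9nL}{nL}\le2^{9nL}$ possible values. By (1), quietness requires

$$\langle x-y(x)\rangle\le\frac\pi2\,2^{\kappa(x)}\frac{\sqrt t}{\beta}.\tag{4}$$

Now reveal the users in order. Given the earlier users, the circle splits into at most $2LU$ arcs, on each of which $y(\cdot)$ is one endpoint. In an arc of length $\ell$, the condition $\langle x-y(x)\rangle\le s$ holds on a set of length at most $2s(\ell+1)$. Hence its conditional probability is at most

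$$\frac GM\,2s(M+2LU)\le6Gs.$$

The paths of a follower are conditionally independent. For a fixed vector $\kappa$, all $nL$ inequalities (4) therefore hold with probability at most $2^{8nL}(3\pi G\sqrt t/\beta)^{nL}$. Summing over $\kappa$ gives at most

$$(6^{-4}F^{-1/L})^{nL}\le6^{-N}F^{-n}.$$

The union bound over classes and roles gives $2^{-N}$. $\square$

### 3.2. Null-Alignment Spectrum Allocation Algorithm

The pattern $K$ vanishes at the nonzero integers of the circle. We therefore want nearby paths on a subcarrier to be separated and to have nearly equal fractional parts. The $L$ paths of a user have unrelated fractional parts, so each subcarrier will prefer different fractional parts in different regions.

Fix $\eta\in(0,1/2]$. Cut $[0,M)$ into $m=\lceil M/W\rceil$ *cells* of width $W$, the last possibly shorter, where

$$\tfrac14\le L\beta GW\le1-\eta.\tag{5}$$

Give each point a *label* of $J=\lceil\log_2F\rceil$ bits. We require that, in each cell, the points whose labels begin with a given $j$-bit word have total length at most $W2^{-j}$.

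When $L\beta G\le1-\eta$, the following *standard design* meets both requirements.

- If $L\beta G>1/4$, take $W=1$. The label consists of the leading binary digits of the fractional part of $x$.
- Otherwise, take $W=2\lfloor1/(4L\beta G)\rfloor$. The first bit records which half of its cell contains $x$. The remaining bits are the leading binary digits of its fractional part.

Split the cells into $S=\lceil\sqrt U\rceil$ runs of consecutive cells, as equally as possible, and call these runs *sectors*. For every sector and subcarrier, draw an independent uniform *key* of $J$ bits.

The *depth* of a user on subcarrier $f$ is the largest $j\le J$ such that the label of each of its paths agrees, in the first $j$ bits, with the key of $f$ in that path's sector. A *site* is a pair $(f,b)$ of a subcarrier and a cell.

Put $X=F\max\{1,1/\beta\}$. For constants $C_1\ge2$ and $C_2$ chosen below, assume

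$$F\ge2,\qquad F\ge2^LC_1\ln X,\qquad U\ge X^{C_2}.\tag{6}$$

Let $j_0$ be the largest integer for which $D=F2^{-j_0L}$ is at least $C_1\ln X$. Then $1\le j_0\le J$ and $1\le D<2^LC_1\ln X$.

---

**Algorithm 1:** Null-alignment spectrum allocation

**Input:** the spatial frequencies $x_{kl}$.

1. Draw the keys, and mark all sites as free.
2. Process the users in order. For user $k$, list the subcarriers $f$ on which it has depth at least $j_0$ and for which $(f,b)$ is free for every cell $b$ containing one of its paths.
   - If the list is empty, set the user aside.
   - Otherwise, place the user on a listed subcarrier of greatest depth $j_k$, and mark the corresponding sites as occupied. Break ties by a uniform random order drawn independently for each user.
3. Remove users arbitrarily from any subcarrier with more than $U$ users, until it has $U$.
4. Fill the vacancies arbitrarily with the users that were set aside or removed.

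**Output:** the allocation $\mathcal A$.

---

The algorithm makes $O(NFL)$ comparisons of $J$-bit words.

**Theorem 2.** *There is $C=C(L,G,\eta)$ with the following property. If $L\beta G\le1-\eta$, $F\ge C\ln(2/\beta)$, and $U\ge(F/\beta)^C$, then Algorithm 1 with the standard design satisfies*

$$\mathbb E\,\mathcal I(\mathcal A)\le C\beta^2F^{-2/L}.$$

*Together with Theorem 1, this gives $\mathbb E\mathcal I^*=\Theta(\beta^2F^{-2/L})$ in this range.*

We first prove three lemmas for any design that satisfies (5), (6), and the label requirement. Their constants depend only on $L$, $G$, $\eta$, and a lower bound for $W$. The constants in Lemmas 2 and 3 do not depend on $C_1$ or $C_2$.

Put $p=GW/M$. A path lies in a given cell and has a given $j$-bit prefix with probability at most $p2^{-j}$. From (5),

$$LUp\le1-\eta,\qquad mp\le2G,\qquad U\le m\le8LGU.\tag{7}$$

A sector has at most $2m/S$ cells, so a path lies in it with probability at most $4G/S$.

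The algorithm has $N+S$ independent inputs: each user with its tie-breaking order, and each sector with its keys. Define

$$\gamma=2L(2G)^{L-1}D,\qquad V=(1+16G^2L^2)\,e^{3\gamma}U^{-1/2}.$$

**Lemma 2.** *Run Step 2 before and after resampling input $i$. There are random variables $B_i$ with $\sum_i\mathbb E(B_i/N)^2\le V$ such that:*

*(a) at most $B_i$ users are treated differently in the two runs;*

*(b) at every stage, the cells in which the runs differ in keys or occupancy have total probability at most $2FB_i/N$ under the path distribution.*

**Proof.** Call a site *discrepant* if it is occupied in exactly one run. Call a user *affected* if one of the following holds:

- it is the resampled user;
- it has a path in the resampled sector;
- for some discrepant site $(f,b)$, it has a path in $b$ and has depth at least $j_0$ on $f$ under the original keys.

An unaffected user makes the same choice in both runs and creates no discrepancy. An affected user creates at most $2L$ discrepancies.

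Let $\varepsilon=4GL/S$ if a sector is resampled, and let $\varepsilon=0$ otherwise. Let $B$ be $\varepsilon N$ plus the number of affected users so far, and let $B_i$ be its final value. This gives (a). There are at most $2L(B-\varepsilon N)$ discrepant sites. Since $Lp\le F/N$, the probability in (b) is at most $\varepsilon+2Lp(B-\varepsilon N)\le2FB/N$.

Consider the next user, other than a resampled one, and condition on the keys and the past of both runs. A given discrepant site affects this user with probability at most

$$L\,p2^{-j_0}\,(mp2^{-j_0})^{L-1}\le(2G)^{L-1}D/N.$$

The user is therefore affected with probability at most $\varepsilon+\gamma(B-\varepsilon N)/N\le\gamma B/N$. Once $B\ge1$, the conditional mean of the next value of $B^2$ is at most

$$B^2+(2B+1)\gamma B/N\le(1+3\gamma/N)B^2.$$

For a resampled user, $B$ equals $1$ just after that user. For a resampled sector, $B$ starts at $\varepsilon N\ge1$. Hence

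$$\sum_i\mathbb E(B_i/N)^2\le e^{3\gamma}\big(N^{-1}+16G^2L^2/S\big)\le V.\qquad\square$$

**Lemma 3.** *For $j_0\le j\le J$, let $P_k(j)$ be the probability that Step 2 fails to place user $k$ at depth at least $j$. Then*

$$P_k(j)\le C\big(e^{-cF2^{-jL}}+F^2V\big).$$

**Proof.** Consider the state just before user $k$. For a point $x$ in cell $b$ with $j$-bit prefix $w$, let $\Phi(x)$ be the set of subcarriers $f$ such that $(f,b)$ is free and the key of $f$ at $b$ begins with $w$. User $k$ fails exactly when $\bigcap_l\Phi(x_{kl})$ is empty.

Given the state, these $L$ sets are independent with a common law $\mu$. Lemma 2(b) gives $\|\mu-\mu^{(i)}\|_1\le4FB_i/N$. By Lemma 1, we may treat the sets as independent with law $\mathbb E\mu$, at a cost of $4L^2F^2V$ in probability.

The law $\mathbb E\mu$ is invariant under permutations of the subcarriers. Put $n_0=F2^{-j}$. Conditioning on the sizes of the sets and applying (3) gives

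$$P_k(j)\le4L^2F^2V+e^{-F(\eta2^{-j}/4)^L}+L\,\mathbb P\big(|\Phi(x)|<\eta n_0/4\big),\tag{8}$$

where $x$ is an independent path.

We have $|\Phi(x)|\ge Y_1-Y_2-Y_3$, where:

- $Y_1$ counts the subcarriers whose key at $b$ begins with $w$;
- $Y_2$ counts the earlier paths in $b$ whose labels begin with $w$;
- $Y_3$ counts the earlier paths in $b$ whose users were placed at depth less than $j$, on a subcarrier whose key at $b$ begins with $w$.

Indeed, an occupied site with such a key holds a path counted by $Y_2$ or by $Y_3$.

Given $x$, the variable $Y_1$ is binomial with mean $n_0$. By (7), $Y_2$ is binomial with mean at most $(1-\eta)n_0$. Thus, except with probability $2e^{-cn_0}$,

$$Y_1\ge(1-\eta/4)n_0\qquad\text{and}\qquad Y_2\le(1-3\eta/4)n_0.$$

The sum of $Y_3$ over all pairs $(b,w)$ is $L$ times the number of earlier users placed at depth less than $j$. Markov's inequality and (7) give

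$$\mathbb P(Y_3>\eta n_0/4)\le\frac{4Lp2^{-j}}{\eta n_0}\sum_{k'<k}P_{k'}(j)\le\frac4{\eta N}\sum_{k'<k}P_{k'}(j).$$

Outside these exceptional events, $|\Phi(x)|\ge\eta n_0/4$. Substituting in (8), we obtain

$$P_k(j)\le a+\frac{4L}{\eta N}\sum_{k'<k}P_{k'}(j),\qquad a=C\big(e^{-cF2^{-jL}}+F^2V\big).$$

Induction on $k$ gives $P_k(j)\le a\,(1+4L/(\eta N))^{k-1}\le ae^{4L/\eta}$. $\square$

We now fix the constants in (6). Choose $C_1$ so that $e^{-cD}\le X^{-6}$, with $c$ as in Lemma 3. Then $e^{3\gamma}$ is bounded by a fixed power of $X$. Choose $C_2$ so that

$$V\le X^{-14},\qquad U^{-1/2}\ln U\le X^{-2},\qquad U\ge64.$$

The last condition ensures that each sector has length at most $M/2$.

Call a user *regular* if it is placed in Step 2, is not removed in Step 3, and has its paths in distinct cells. Each site holds at most one path of a regular user. Expand $\mathcal I(\mathcal A)$ by (2), and let $\mathcal I_0$ be the contribution of the pairs of paths that belong to regular users and lie in the same sector.

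**Lemma 4.** *We have $\mathbb E[\mathcal I(\mathcal A)-\mathcal I_0]\le CX^{-2}$. Moreover, for $r\in\{1,2\}$ and every $k$,*

$$\mathbb E\big[2^{-rj_k}\mathbf 1\{k\text{ regular}\}\big]\le CF^{-r/L}.\tag{9}$$

**Proof.** The left side of (9) is at most $2^{-rJ}+\sum_{j=j_0+1}^J2^{-r(j-1)}P_k(j)$. Lemma 3 then gives (9), because $F^2V\le F^{-2}$ and $\sum_j2^{-rj}e^{-cF2^{-jL}}\le CF^{-r/L}$.

Let $n_f$ be the number of users placed on $f$ in Step 2. Symmetry gives $\mathbb En_f\le U$. Lemma 2(a) and the Efron–Stein inequality give $\operatorname{Var}n_f\le N^2V$. So the expected fraction of users removed in Step 3 is at most $F\sqrt V\le X^{-6}$.

A user is set aside with probability $P_k(j_0)\le CX^{-6}$. It has two paths in one cell with probability at most $L^2p\le L/U$. Thus the expected fraction of irregular users is at most $CX^{-6}$.

Put $T_k=\sum_{k'\ne k}\operatorname{tr}(\mathbf R_k\mathbf R_{k'})$, summed over all other users. Given user $k$, the terms are independent, lie in $[0,1]$, and have mean at most $G/M$. Hence $\mathbb ET_k^2\le(G\beta F)^2+G\beta F\le CF^2$. By the Cauchy–Schwarz inequality, the pairs involving an irregular user contribute at most

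$$\frac2N\,\mathbb E\sum_{k\text{ irregular}}T_k\le CFX^{-3}\le CX^{-2}.$$

It remains to consider regular paths in different sectors. The shorter arc between two such paths crosses a sector boundary. By (1), one boundary on one subcarrier contributes at most

$$\frac CN\sum_{0\le i,i'<m}\frac1{(1+i+i')^2}\le\frac{C\ln m}N.$$

Summing over the $S$ boundaries and $F$ subcarriers gives $CU^{-1/2}\ln U\le CX^{-2}$. $\square$

**Proof of Theorem 2.** Here $W\ge1$ and $X=F/\beta$. The hypotheses imply (6) when $C$ is large.

Take paths $x,y$ of distinct regular users $k,k'$ on the same subcarrier. Suppose that they lie in the same sector, in cells $n\ge1$ apart. Their labels share the first $j=\min\{j_k,j_{k'}\}\ge1$ bits.

The first bit puts the two paths in corresponding halves of their cells, so $|x-y|\ge nW/2$. The shared bits also give $\langle x-y\rangle\le2^{1-j}$. By (1),

$$K(x-y)\le\frac{4\pi^2\,(4^{-j_k}+4^{-j_{k'}})}{n^2W^2}.$$

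For each $x$ and $n$, there are at most two such paths $y$. Summing over $n$ and using (9) gives $\mathbb E\mathcal I_0\le CW^{-2}F^{-2/L}$.

By (5), $W^{-1}\le4LG\beta$. Also, $X^{-2}\le\beta^2F^{-2/L}$. Lemma 4 completes the proof. $\square$

### 3.3. The Load Threshold

The next theorem imposes no relation between the growth rates of $U$ and $F$.

**Theorem 3.** *Fix $L$ and $g$. Let $U,F\to\infty$ with $\beta\to\beta_0\in(0,\infty)$.*

*(a) If $L\beta_0G<1$, then $\mathbb E\mathcal I^*\to0$.*

*(b) If $L\beta_0G>1$, where $G=\infty$ is allowed, then $\liminf\mathbb E\mathcal I^*>0$.*

*(c) If $g\equiv1$, then $\mathbb E\mathcal I^*\to\max\{\beta_0-1/L,\ 0\}$.*

**Proof.** (a) Fix a large integer $F_0$. Split the subcarriers into blocks with sizes in $[F_0,2F_0)$, and split the users by index into corresponding blocks. For large $U$, Theorem 2 applies to every block. Thus $\limsup\mathbb E\mathcal I^*\le CF_0^{-2/L}$. Now let $F_0\to\infty$.

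(b) By the Lebesgue differentiation theorem, there are $\delta>0$ and an arc of relative length $\ell\le1/2$ whose probability is at least $(1+2\delta)\ell/(L\beta_0)$. With probability tending to one, this arc contains at least $(1+\delta)FM\ell$ paths.

Take any allocation, and order the paths in the arc on each subcarrier. There are at least $(1+\delta)FM\ell-F$ gaps between consecutive paths, with total length at most $FM\ell$. At most $(1+\delta/2)FM\ell$ of these gaps exceed $(1+\delta/2)^{-1}$.

Hence at least $cN$ gaps have length at most $(1+\delta/2)^{-1}$. Each such gap $d$ satisfies $K(d)\ge(\sin\pi d/\pi d)^2\ge c$. The expected number of pairs of paths that belong to one user and lie within distance $1$ is $o(N)$. So $\mathcal I^*\ge c$ with probability tending to one.

(c) The trace inequality behind the Welch bound [15] gives $\operatorname{tr}\big[(\sum_{k\in\mathcal A_f}\mathbf R_k)^2\big]\ge U^2/M$. Since $\mathbb E\operatorname{tr}\mathbf R_k^2\le1/L+1/M$, we obtain $\mathbb E\mathcal I^*\ge\beta-1/L-1/M$.

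By (a), only the upper bound for $L\beta_0\ge1$ remains. Use the blocks from (a), with

$$m=\lceil LU/(1-\eta)\rceil,\qquad W=M/m.$$

Take the labels to be the leading binary digits of the fractional part of $x/W$. Then (5) holds, $W$ is bounded below, and eventually $m\ge M$. Condition (6) holds in each block once $F_0$, and then $U$, is large.

The function $K$ is a trigonometric polynomial of degree $M-1$ with mean $1/M$. Therefore

$$\sum_{n=1}^{m-1}K(nW)=\frac mM-1.$$

For a pair of paths counted by $\mathcal I_0$, write $x-y=nW+e$, where $n\ne0$ is the difference of their cell indices. Their shared bits give $|e|\le W2^{-\min\{j_k,j_{k'}\}}\le W/2$. The bound on $K'$ yields

$$K(x-y)\le K(nW)+C\,(2^{-j_k}+2^{-j_{k'}})/n^2.$$

For a fixed $x$, different paths $y$ give different residues $n$ modulo $m$. Lemma 4 now gives

$$\limsup\mathbb E\mathcal I^*\le\frac{\beta_0}{1-\eta}-\frac1L+CF_0^{-1/L}.$$

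Let $F_0\to\infty$, and then let $\eta\to0$. $\square$

Angles uniform on $[0,\pi]$, as in the simulations of [8], give $G=\infty$ because spatial frequencies accumulate near endfire. Part (b) then shows that interference persists at every positive limiting load. Angles uniform on a closed range that avoids endfire give a finite $G$.

### 3.4. The Limit of Statistical CSI Grouping

A *grouping* $\mathcal G$ partitions the users into groups $\mathcal G_1,\dots,\mathcal G_U$ of size $F$. Each subcarrier then receives one user from each group. The method in [8] does not specify which user. We take independent uniform bijections from the groups to the subcarriers, so that the angles influence the allocation only through the grouping.

Two users in different groups share a subcarrier with probability $1/F$. Averaged over the bijections, the interference is

$$\overline{\mathcal I}(\mathcal G)=\frac{Q-Q(\mathcal G)}{NF},\qquad Q=\operatorname{tr}\Big[\Big(\sum_k\mathbf R_k\Big)^2\Big],\qquad Q(\mathcal G)=\sum_{i=1}^U\operatorname{tr}\Big[\Big(\sum_{k\in\mathcal G_i}\mathbf R_k\Big)^2\Big].\tag{10}$$

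The next theorem covers every grouping, whatever distance or algorithm produces it.

**Theorem 4.** *Fix $L$ and let $g\equiv1$. Suppose that $U\to\infty$ and $\beta F\to\infty$. For every $\epsilon>0$, with probability tending to one,*

$$\min_{\mathcal G}\overline{\mathcal I}(\mathcal G)\ge\Big(1-\frac1{2L-1}-\epsilon\Big)\beta.$$

*Suppose also that $\beta\to0$. Sort the users by $z_k=\min_lx_{kl}$, using representatives in $[0,M)$, and cut the list into consecutive groups. This grouping satisfies $\mathbb E\overline{\mathcal I}(\mathcal G)/\beta\to1-1/(2L-1)$.*

**Proof.** We have $Q\ge N^2/M=\beta NF$. For the first claim, it therefore suffices to bound $Q(\mathcal G)$ uniformly over groupings.

Fix a small $\delta>0$ with $1/\delta$ an integer. Cut the circle into $r=M/\delta$ bins of width $\delta$. The mean number of paths in a bin is $\lambda=NL/r$, which tends to infinity. Let $n_i(b)$ count the paths of group $i$ in bin $b$, and put $n(b)=\sum_in_i(b)$.

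Let $\overline K(b)$ be the maximum of $K$ on $[(b-1)\delta,(b+1)\delta]$. Then $\delta\sum_b\overline K(b)\le\int K+2\delta\int|K'|\le1+C\delta$. By (2) and the Cauchy–Schwarz inequality,

$$Q(\mathcal G)\le(1+C\delta)\,\frac{N^2}M\cdot\frac1{r\lambda^2}\sum_{i,b}n_i(b)^2.\tag{11}$$

Two properties hold with probability tending to one.

*(i) For every set $H$ of at most $r/(\delta U)$ bins, fewer than $\delta F$ users have two or more paths in $H$.*

For a fixed $H$, this count is binomial with mean at most $FL^2/(\delta^2U)$. It reaches $\delta F$ with probability at most $(eL^2/(\delta^3U))^{\delta F}$. There are at most $(e\delta U)^{r/(\delta U)}$ such sets. The union bound is

$$\Big[(e\delta U)^{L/(\delta^2\lambda)}\,\frac{eL^2}{\delta^3U}\Big]^{\delta F}\longrightarrow0.$$

*(ii) For every set $H$ of bins, at most $N[1-(1-|H|/r)^L]+\delta N$ users have a path in $H$.*

By Hoeffding's inequality, this fails with probability at most $2^re^{-2\delta^2N}\to0$.

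Assume (i) and (ii), and take any grouping. Call bin $b$ *heavy* for group $i$ if $n_i(b)>\delta\lambda$. The pairs $(i,b)$ that are not heavy contribute at most $\delta\lambda NL=\delta r\lambda^2$ to the sum in (11).

Let $v(b)$ be the sum of $n_i(b)$ over the groups for which $b$ is heavy. The heavy pairs contribute at most $\sum_bv(b)^2$.

Each group has at most $r/(\delta U)$ heavy bins. By (i), all but at most $\delta N$ users have at most one path in a heavy bin of their own group. Combining this with (ii), we obtain, for every $H$,

$$\sum_{b\in H}v(b)\le N[1-(1-|H|/r)^L]+(L+1)\delta N.\tag{12}$$

Arrange the values $v(b)/\lambda$ in decreasing order as a step function $\phi$ on $[0,1]$, with steps of width $1/r$. Put $\psi(u)=(1-u)^{L-1}$. Dividing (12) by $NL$ gives

$$\int_0^u\phi\le\int_0^u\psi+2\delta$$

at the multiples of $1/r$. The same bound holds between them, because the left side is linear there and the right side is concave.

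Let $\tilde\phi=\min\{\phi,2\}$. Integration by parts gives $\int w(\tilde\phi-\psi)\le2\delta\sup w$ for every bounded, nonnegative, nonincreasing function $w$. Taking $w=\tilde\phi$ and then $w=\psi$ yields

$$\int\tilde\phi^2\le\int\psi^2+6\delta=\frac1{2L-1}+6\delta.$$

Since $v(b)\le n(b)$, the truncation error satisfies

$$\int(\phi^2-\tilde\phi^2)\le\frac4{r\lambda^2}\sum_b(n(b)-\lambda)^2.$$

The right side does not depend on the grouping and has mean at most $4/\lambda$. So, with probability tending to one, every grouping satisfies

$$Q(\mathcal G)\le(1+C\delta)\Big(\frac1{2L-1}+8\delta\Big)\frac{N^2}M.$$

Taking $\delta$ small proves the first claim.

For the second claim, note that $M\to\infty$ and $N/M\to\infty$. Hence $\mathbb EQ\le N+N^2/M=(1+o(1))N^2/M$.

The variable $z_k/M$ has density $L\psi$. Fix $a\ge1$. By (1), $\int_{-a}^aK\ge1-1/(2a)$. Therefore

$$\frac1{L^2}\,\mathbb E\sum_{k\ne k'}K(z_k-z_{k'})\,\mathbf 1\{-a\le z_k-z_{k'}\le a\}\ge\Big(\frac{1-1/(2a)}{2L-1}-o(1)\Big)\frac{N^2}M.\tag{13}$$

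Every term in (13) occurs in $Q(\mathcal G)$ unless its two users are separated by a cut.

To count the separated pairs, divide $[0,M)$ into intervals of length $a$, the last possibly shorter. Let $Y_b$ count the $z_k$ in interval $b$ and its neighbors. At most $U$ intervals contain a cut, so at most $(U\sum_bY_b^4)^{1/2}$ of the pairs in (13) are separated.

Since $\mathbb EY_b^4\le C(N/M)^4$ for fixed $a$, this number has mean at most $C\sqrt\beta\,N^2/M=o(N^2/M)$. Using (10) and letting $a\to\infty$ gives the required upper bound on $\mathbb E\overline{\mathcal I}(\mathcal G)$. The first claim gives the matching lower bound. $\square$

## 4. Spectral Efficiency and Comparison of Schemes

The comparisons in this section are analytical. Suppose that, after allocation, the BS knows the channels and applies the minimum mean square error (MMSE) receiver. At signal-to-noise ratio $s$, user $k\in\mathcal A_f$ has

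$$\mathrm{SINR}_k=s\,\mathbf h_k^H\Big(\mathbf I+s\sum_{k'\in\mathcal A_f\setminus\{k\}}\mathbf h_{k'}\mathbf h_{k'}^H\Big)^{-1}\mathbf h_k.$$

Its loss relative to interference-free reception, and the average loss, are

$$\Delta_k=\mathbb E_\xi\big[\ln(1+s\|\mathbf h_k\|^2)-\ln(1+\mathrm{SINR}_k)\big],\qquad\Delta(\mathcal A)=\frac1N\sum_k\Delta_k.$$

**Theorem 5.** *Fix $s>0$. Under the assumptions of Theorem 2,*

$$\mathbb E\min_{\mathcal A}\Delta(\mathcal A)=\Theta(\beta^2F^{-2/L}),$$

*with constants depending only on $L$, $G$, $\eta$, and $s$. Algorithm 1 attains this order.*

**Proof.** Below, $k'$ ranges over the other users on the subcarrier of $k$. For $\mathbf Y\succeq0$, we have $(\mathbf I+\mathbf Y)^{-1}\succeq\mathbf I-\mathbf Y$. Since $\ln(1+u)$ is $1$-Lipschitz for $u\ge0$,

$$\Delta_k\le s^2\sum_{k'}\operatorname{tr}(\mathbf R_k\mathbf R_{k'}).$$

Thus $\Delta\le s^2\mathcal I$, and Theorem 2 gives the upper bound.

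For the lower bound, delete every interferer except $k'$. This can only increase $\mathrm{SINR}_k$. The Sherman–Morrison formula and the inequality $\ln a-\ln(a-d)\ge d/a$ give

$$\Delta_k\ge\mathbb E_\xi\frac{s^2|\mathbf h_k^H\mathbf h_{k'}|^2}{(1+s\|\mathbf h_k\|^2)(1+s\|\mathbf h_{k'}\|^2)}.$$

We have $\|\mathbf h_k\|^2\le\Gamma_k$, where $\Gamma_k=\sum_l|\xi_{kl}|^2$. Unitary invariance of the gain vector gives

$$\mathbb E_\xi\frac{\mathbf h_k\mathbf h_k^H}{1+s\Gamma_k}=\alpha\mathbf R_k,\qquad\alpha=\mathbb E\frac{\Gamma_k/L}{1+s\Gamma_k}\ge\frac1{1+s(L+1)}.$$

The last step is Jensen's inequality under the size-biased law of $\Gamma_k$, which has mean $L+1$. By independence, $\Delta_k\ge s^2\alpha^2\operatorname{tr}(\mathbf R_k\mathbf R_{k'})$. Theorem 1 completes the proof. $\square$

Two features of Algorithm 1 cannot be avoided. It uses angles more finely than the beam spacing, and it needs $U$ to grow polynomially with $F$.

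**Proposition 1.** *Let $g\equiv1$, $U\ge2$, and $\beta\le1$. There is $c=c(L)>0$ such that:*

*(a) every allocation that depends only on the beam indices $\lfloor x_{kl}\rfloor$ has $\mathbb E\mathcal I\ge c\beta^2$;*

*(b) if $L\ge2$, then $\mathbb E\mathcal I^*\ge c\beta^2/U$. Hence the order in Theorem 2 requires $U=\Omega(F^{2/L})$.*

**Proof.** (a) Cut the circle into $\lfloor U/2\rfloor$ equal arcs, each of length at most $3/\beta$. On every subcarrier, at least $U/2$ users have their first beam index in the same arc as that of another user. The two paths then satisfy $|x-y|\le4/\beta$. Given all beam indices, the fractional parts are independent and uniform, so $\langle x-y\rangle^2$ has mean $1/12$. Now apply (1).

(b) A user has $\langle x_{k1}-x_{k2}\rangle\ge1/4$ with probability $1/2$. In that case, every point $y$ satisfies $\langle y-x_{kl}\rangle\ge1/8$ for $l=1$ or $l=2$. For that $l$, we have $K(y-x_{kl})\ge1/(16M^2)$. Sum over the other $U-1$ users on the subcarrier. $\square$

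Table 2 summarizes the results. With four paths per user, the best grouping removes at most one seventh of the interference in the large-system limit. At any fixed load $\beta<1/4$, the optimal allocation removes all of it in that limit.

**Table 2.** Expected interference for $g\equiv1$ and $L\beta\le1-\eta$.

| Scheme | Interference per user | Conditions |
|---|---|---|
| Random allocation | $(1-1/U)\beta$ | None |
| Any grouping with random selection | $\ge\big(\frac{2L-2}{2L-1}-o(1)\big)\beta$ | $U,\ \beta F\to\infty$ |
| Any rule using only beam indices | $\ge c\beta^2$ | $U\ge2$ |
| Any allocation | $\ge c\beta^2F^{-2/L}$ | $U\ge2$ |
| Algorithm 1 | $\le C\beta^2F^{-2/L}$ | $F\ge C\ln(2/\beta),\ U\ge(F/\beta)^C$ |

## 5. Conclusions

For users with $L$ equal-power paths at independent angles, the best subcarrier allocation leaves interference of order $\beta^2F^{-2/L}$ under the load and size conditions of Theorem 2. Reaching this order requires using the nulls of the array pattern. For uniform spatial frequencies and large systems, grouping with random selection removes at most a fraction $1/(2L-1)$ of the interference, because a group can concentrate essentially only one path of each user.

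The constants in Theorem 2 are large, so it gives no numerical guarantee at the small values of $U$ simulated in [8]. The smallest sufficient growth of $U$, the leading constant of the scaling law, and the rate of convergence above the load threshold remain open.

## Abbreviations

| Abbreviation | Meaning |
|---|---|
| BS | base station |
| CSI | channel state information |
| MIMO | multiple-input multiple-output |
| MMSE | minimum mean square error |
| SINR | signal-to-interference-plus-noise ratio |

## References

1. Ngo, H.Q.; Larsson, E.G.; Marzetta, T.L. Aspects of favorable propagation in massive MIMO. *arXiv* **2014**, arXiv:1403.3461.
2. Lee, G.; Sung, Y.; Seo, J. Randomly-directional beamforming in millimeter-wave multi-user MISO downlink. *arXiv* **2014**, arXiv:1412.1665.
3. Cebeci, C.; Delafrooz Noroozi, O.; Madhow, U. Beamspace dimensionality reduction for massive MU-MIMO: The geometry of linear scaling. *arXiv* **2025**, arXiv:2512.06234.
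4. Yin, H.; Gesbert, D.; Filippou, M.; Liu, Y. A coordinated approach to channel estimation in large-scale multiple-antenna systems. *IEEE J. Sel. Areas Commun.* **2013**, *31*, 264–273.
5. You, L.; Gao, X.; Xia, X.-G.; Ma, N.; Peng, Y. Pilot reuse for massive MIMO transmission over spatially correlated Rayleigh fading channels. *arXiv* **2015**, arXiv:1502.05433.
6. Adhikary, A.; Caire, G. Joint spatial division and multiplexing: Opportunistic beamforming and user grouping. *arXiv* **2013**, arXiv:1305.7252.
7. Adhikary, A.; Al Safadi, E.; Samimi, M.; Wang, R.; Caire, G.; Rappaport, T.S.; Molisch, A.F. Joint spatial division and multiplexing for mm-wave channels. *arXiv* **2013**, arXiv:1312.2045.
8. Dou, J.; Liu, X.; Qie, S.; Li, J.; Wang, C. Spectrum allocation and user scheduling based on combinatorial multi-armed bandit for 5G massive MIMO. *Sensors* **2023**, *23*, 7512.
9. Kanoria, Y. Dynamic spatial matching. *arXiv* **2021**, arXiv:2105.07329.
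10. Zador, P.L. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inf. Theory* **1982**, *28*, 139–149.
11. Pippenger, N.; Spencer, J. Asymptotic behavior of the chromatic index for hypergraphs. *J. Combin. Theory Ser. A* **1989**, *51*, 24–42.
12. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities*; Oxford University Press: Oxford, UK, 2013.
13. Joag-Dev, K.; Proschan, F. Negative association of random variables with applications. *Ann. Statist.* **1983**, *11*, 286–295.
14. Chatterjee, S. A new method of normal approximation. *Ann. Probab.* **2008**, *36*, 1584–1610.
15. Welch, L.R. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory* **1974**, *20*, 397–399.
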